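\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bw}{\boldsymbol w}

\title{A short proof of the factor four rule\\ for adaptive ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive ridge procedure (AR) imitates $L_0$ penalized variable selection by a sequence of weighted ridge regressions. Frommlet and Nuel showed that for an orthogonal design AR with penalty $\tilde\lambda$ corresponds to $L_0$ selection with penalty $4\tilde\lambda$. Their argument classifies the roots of a cubic, examines their stability, and at two points neglects the smoothing constant $\delta$ in the weights. We prove the result in a few lines by asking only whether a coefficient keeps half of its least squares value. The proof solves no equation, takes no derivative and makes no approximation. It holds for every $\delta\ge0$ and gives the exact correction to the rule for $\delta>0$.
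\end{abstract}

\section{Introduction}\label{Sec:Intro}

Selection criteria such as AIC and BIC charge a fixed price for each nonzero coefficient, and are therefore hard to minimize. The adaptive ridge procedure, proposed for segmentation by Rippe, Meulman and Eilers \cite{RME} and developed by Frommlet and Nuel \cite{FN}, replaces this price by a quadratic penalty with weights $(\beta_j^2+\delta^2)^{-1}$ computed from the preceding fit. To use it, one has to know which ridge penalty $\tilde\lambda$ matches a given $L_0$ penalty $\lambda$. The main theoretical result of \cite{FN}, Proposition~3.1 in the arXiv version, states that for orthogonal regressors the answer is $\lambda=4\tilde\lambda$, provided that $\tilde\lambda\sigma^2/n<1$.

The argument in \cite{FN} locates the extrema of a rational function and distinguishes the cases of one, two and three stationary points. It then determines which points attract, and compares the first iterate with the repelling one. Both the threshold and the repelling point are evaluated by neglecting $\delta$.

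For $\delta=0$ the threshold is much older. Hemmerle \cite{H} reduced the iterated generalized ridge estimator of Hoerl and Kennard \cite{HK} to the recursion $e_{k+1}=e_0(1+e_k)^2$. This converges to a root of a quadratic if $e_0\le1/4$ and diverges otherwise.\footnote{This account of \cite{H} is from memory. Nothing below depends on it.} Liu and Li \cite[Lemma~1]{LL} obtained the factor four, as a necessary condition for a nonzero stationary point, from the discriminant of such a quadratic. The procedure with $\delta=0$ was later studied as broken adaptive ridge \cite{D}, and a coordinatewise description of its fixed points underlies the algorithm of \cite{KSSL}. For reweighted $L_1$ iterations, Prater-Bennette, Shen and Tripp \cite{PST} find the limit by combining monotonicity with a case analysis around the roots of a quadratic. The quadratic formula does not reach AR as it is defined in \cite{FN}, because for $\delta>0$ the stationary equation is cubic.

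The purpose of this note is to show that the stationary points need not be found at all. We follow the factor by which AR shrinks a least squares coefficient, and compare it with the constant $1/2$. Above the threshold the factor never falls below $1/2$. Below the threshold the inequality $s(1-s)\le1/4$ forces its limit $s$ to be of order $\delta^2$. Section~\ref{Sec:Proc} recalls the procedure, and Section~\ref{Sub:Thresh} contains the entire proof. Section~\ref{Sub:Stat}, which the proof does not use, recovers the description by stationary points given in \cite{FN}. We close with a discussion in Section~\ref{Sec:Disc}.

\section{General Procedure}\label{Sec:Proc}

\subsubsection*{The Problem}

Let $\by\in\mathbb R^n$ be a response, $\bX\in\mathbb R^{n\times p}$ a design matrix and $\sigma^2>0$ the known error variance. For $\lambda>0$, selection with an $L_0$ penalty minimizes
\begin{equation}\label{eq:L0}
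C_{\lambda,0}(\bb)=\frac{\|\by-\bX\bb\|^2}{\sigma^2}+\lambda\,\bigl|\{j:\beta_j\ne0\}\bigr| .
\end{equation}
Everything below is deterministic and holds for each $\by$.

\subsubsection*{The Iteration}

\begin{defn}[AR]
Let $\tilde\lambda>0$ and $\delta\ge0$. Starting from $\bw^{(0)}=\boldsymbol 1$, put for $k\ge1$
\begin{equation}\label{eq:AR}
\begin{aligned}
\tilde\bb^{(k)}&=\Bigl(\bX^T\bX+\tilde\lambda\sigma^2\diag\bigl(\bw^{(k-1)}\bigr)\Bigr)^{-1}\bX^T\by,\\
w_j^{(k)}&=\Bigl(\bigl(\tilde\beta_j^{(k)}\bigr)^2+\delta^2\Bigr)^{-1}.
\end{aligned}
\end{equation}
An infinite weight, which can occur only for $\delta=0$, sets its coefficient to zero.
\end{defn}

These are equations (12) and (8) of \cite{FN}, where $\delta=10^{-5}$ is used. They fix the normalization of $\tilde\lambda$ to which the factor four refers. For $\delta>0$ AR generally produces no exact zeros. As in \cite{FN}, a regressor counts as excluded when its limiting coefficient is of order $\delta^2$, and we will give an explicit bound.

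\section{Orthogonal Linear Regression}\label{Sec:Orth}

From now on $\bX^T\bX=n\boldsymbol I_p$. We write
\[
\hat\bb=\bX^T\by/n,\qquad K=\tilde\lambda\sigma^2/n,
\]
and assume $K\le1$, which includes the condition $K<1$ of \cite{FN}.

\subsection{Thresholding}\label{Sub:Thresh}

We begin with the criterion \eqref{eq:L0}. Since
$\|\by-\bX\bb\|^2=\|\by-\bX\hat\bb\|^2+n\|\bb-\hat\bb\|^2$,
setting $\beta_j=0$ costs $n\hat\beta_j^2/\sigma^2$, while a nonzero $\beta_j$ costs at least $\lambda$, with equality at $\beta_j=\hat\beta_j$. If ties are resolved in favor of inclusion, the selected model is thus
\begin{equation}\label{eq:M}
M_\lambda=\{j:\hat\beta_j^2\ge\lambda\sigma^2/n\}.
\end{equation}

Turning to AR, fix $j$ and put $b=\hat\beta_j$. By \eqref{eq:AR} we have $\tilde\beta_j^{(k)}=s^{(k)}b$, where the shrinkage factors $s^{(k)}=1/(1+Kw_j^{(k-1)})$ satisfy
\[
s^{(1)}=\frac1{1+K}\ge\frac12,\qquad
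s^{(k+1)}=g\bigl(s^{(k)}\bigr),\qquad
g(t)=\frac{b^2t^2+\delta^2}{b^2t^2+\delta^2+K}.
\]
The map $g:[0,1]\to[0,1)$ is continuous and nondecreasing. Hence the sequence $s^{(k)}$ is monotone and converges to some $s=g(s)$, that is,
\begin{equation}\label{eq:fix}
Ks=(1-s)(b^2s^2+\delta^2).
\end{equation}
If $b^2/4+\delta^2\ge K$, then $g(1/2)\ge1/2$, so by induction $s^{(k)}\ge1/2$ for all $k$. Therefore
\begin{equation}\label{eq:low}
s\ge1/2\qquad\text{whenever } b^2\ge4(K-\delta^2).
\end{equation}
On the other hand, inserting $s(1-s)\le1/4$ into \eqref{eq:fix} gives $Ks\le b^2s/4+(1-s)\delta^2$, or
\begin{equation}\label{eq:up}
\bigl(K+\delta^2-b^2/4\bigr)\,s\le\delta^2 .
\end{equation}
These two bounds, read together with \eqref{eq:M}, give the result.

\begin{prop}\label{Prop}
Let $\bX^T\bX=n\boldsymbol I_p$, $0<K\le1$ and $\delta\ge0$. Then AR converges, and its limit has the form $\tilde\beta_j=s_j\hat\beta_j$ with limiting shrinkage factors $0\le s_j<1$.
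\begin{enumerate}
\item[(i)] AR with penalty $\tilde\lambda$ corresponds to minimizing \eqref{eq:L0} with $\lambda=4\tilde\lambda$:
\[
s_j\ge\frac12\quad\text{for } j\in M_{4\tilde\lambda},
\qquad
s_j\le\frac{\delta^2}{K-\hat\beta_j^2/4}\quad\text{for } j\notin M_{4\tilde\lambda}.
\]
So the coefficients in $M_{4\tilde\lambda}$ are at least $\sqrt K$ in absolute value, and all others are $O(\delta^2)$. For $\delta=0$ the support of $\tilde\bb$ is exactly $M_{4\tilde\lambda}$.
\item[(ii)] For every $\delta$ with $\delta^2<K$ one has the exact identity
\[
\{j:s_j\ge1/2\}=M_\lambda,\qquad \lambda=4\tilde\lambda-4n\delta^2/\sigma^2 .
\]
\end{enumerate}
\end{prop}

\begin{proof}
Convergence was shown above. By \eqref{eq:M}, $j\in M_{4\tilde\lambda}$ means $b^2\ge4K$, so (i) follows from \eqref{eq:low} and \eqref{eq:up}. In (ii), $j\in M_\lambda$ means $b^2\ge4(K-\delta^2)$, and then \eqref{eq:low} applies. Otherwise the bracket in \eqref{eq:up} exceeds $2\delta^2$, whence $s<1/2$.
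\end{proof}

\begin{remark}
The condition $K\le1$ served only to ensure $s^{(1)}\ge1/2$. The proposition therefore holds for all $K>0$ if the initial weights lie in $[0,1/K]$. With unit initial weights the condition is sharp. Indeed, let $K>1$, $\delta=0$ and $4K<b^2<(1+K)^2$. Then $(bs^{(1)})^2<1$, so $s^{(2)}<s^{(1)}$ and $s\le1/(1+K)<1/2$. It follows that $b^2s(1-s)\le b^2K/(1+K)^2<K$, and \eqref{eq:fix} forces $s=0$, although $j\in M_{4\tilde\lambda}$.
\end{remark}

\subsection{Stationary points and shrinkage}\label{Sub:Stat}

In \cite{FN} a regressor is called selected if AR tends to the largest of three stationary points, denoted $x_{III}$, and excluded if it tends to the stationary point $x_I$ near zero. We now check that this agrees with Proposition~\ref{Prop}. Let $\delta>0$ and $b\ne0$. The stationary points are $tb$, where $t$ runs through the real solutions of $t=g(t)$. These all lie in $(0,1)$, and they are the real roots of
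\[
b^2t^3-b^2t^2+(K+\delta^2)t-\delta^2 ,
\]
whose three complex roots add up to $1$.

\emph{The limit $s$ is always the largest real root $t$.} If $t\le1/2$, then $s^{(1)}\ge t$, hence $s^{(k)}\ge t$ for all $k$, and $s=t$. If $t>1/2$, then
\[
K=b^2t(1-t)+\delta^2(1-t)/t\le b^2/4+\delta^2,
\]
so $s\ge1/2$ by \eqref{eq:low}. If $s$ differed from $t$, the third root would be real and thus positive, and the three would add up to more than $1$. In particular AR tends to $x_{III}$ whenever there are three stationary points.

\emph{For $b^2<4K-8\delta^2$ there is only one stationary point.} Here \eqref{eq:up} gives $s<1/3$. As $s$ is the largest real root, the other two roots cannot be real. Moreover $s(1-s)\le2/9$, so \eqref{eq:fix} gives $Ks\le8Ks/9+\delta^2$. Thus $s\le9\delta^2/K$ and $b^2s\le36\delta^2$. Writing \eqref{eq:fix} as $s\,(K+\delta^2-b^2s(1-s))=\delta^2$, we obtain
\[
\tilde\beta_j=\frac{\delta^2\hat\beta_j}{K+\theta\delta^2}
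\qquad\text{for some }\theta\in[-35,1].
\]
This is the approximation $x_I\approx\delta^2\hat\beta_j/K$ of \cite{FN}, now with an error bound.

\emph{For $b^2\ge4K-4\delta^2$ the shrinkage is explicit as well.} Since $s\ge1/2$, dividing \eqref{eq:fix} by $s$ shows that $K'=b^2s(1-s)$ lies in $[K-\delta^2,K]$, and
\[
\tilde\beta_j=\frac{\hat\beta_j}{2}\left(1+\sqrt{1-4K'/\hat\beta_j^2}\,\right).
\]

Hence the classification by stationary points agrees with the rule $s_j\ge1/2$, except possibly for $4K-8\delta^2\le\hat\beta_j^2<4K-4\delta^2$. For $\delta=10^{-5}$ this interval has length $4\cdot10^{-10}$.

\section{Discussion}\label{Sec:Disc}

The factor four is the reciprocal of the maximum of $s(1-s)$, and the condition on $K$ says that the first ridge step lands on the upper side of the maximizer $1/2$. The convergence of monotone iterations is standard. For $\delta=0$ the inequality $s(1-s)\le1/4$ is the discriminant condition of \cite{H,LL} in another form, and we claim no novelty for the threshold or the limit in that case.

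The simplification comes from comparing the iterates with the constant $1/2$ rather than with a stationary point that depends on the data. This removes the computation of roots, their enumeration and the stability analysis. It also makes the cubic case $\delta>0$ no harder than the quadratic one, so that the approximations in \cite{FN} become the bounds \eqref{eq:low} and \eqref{eq:up}. Like the original proposition, the argument is confined to orthogonal designs, where the iteration separates into scalar recursions.

\end{document}
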